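# Surrogate Gradient Norms as Error Bars: Minimax Offline Optimization of Input-Concave Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers search on a surrogate that is known to be accurate only on past data. Dao et al. (2024) proposed controlling its parameter-gradient norm, on the intuition that a flat surrogate stays close to the oracle away from the data. We prove a pointwise form of this principle and determine how much it can deliver.

We consider two-layer networks of arbitrary width, with bounded weight norm and biases, and Gaussian data in $\mathbb R^d$. Let $\mathcal R_p(x)$ be the normalized $\ell_p$ norm of the output-weight gradient at a design $x$, floored at $1$. Suppose the oracle and the surrogate have output weights of one common sign and agree within $(kd)^{-Ck}$ in $L^2$. Then at every $\|x\|\le d$ they differ by $O(\Gamma_k(x))$, where $\Gamma_k=(\sum_{j\le k}1/\mathcal R_{2j})^{-1}$ is computed from the surrogate alone. No coverage or parameter-closeness assumption is needed.

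For input-concave oracles on convex domains, we give an algorithm that uses $(kd)^{O(k)}$ samples and operations and competes with every design up to $O(\Gamma_k)$. On the ball of radius $\sqrt d$, with noisy labels and a bounded Euclidean gradient norm, this rate is minimax optimal among non-adaptive experiments, from polynomial sample sizes up to $\exp(d^\kappa)$ for any $\kappa<1/2$. Throughout this range, a bound on the Euclidean gradient norm alone leaves constant regret.

## 1 Introduction

Many design problems in science ask for an input that maximizes a quantity that is costly to measure. Offline optimization replaces new measurements with a surrogate fitted to old ones [2]. However, the designs worth finding are unlike the data, and a small prediction error on the data says little about them.

Dao et al. [1] respond by constraining the *sharpness* of the surrogate, its change under parameter perturbations, which they approximate by a gradient norm. In their motivating picture the oracle is a small perturbation of the surrogate, so flatness forces similar predictions. Their theorem bounds population sharpness by empirical sharpness when the mean prediction is strongly convex in the parameters. It leaves open the question behind the method: does a small gradient norm make an out-of-distribution prediction *correct*?

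There are reasons for doubt. Two wide networks can agree on the data and have unrelated parameters. Polynomially many samples suffice neither to optimize general concave functions [3] nor to recover bounded-norm two-layer networks uniformly [4]. We nevertheless obtain a positive answer, by measuring the gradient at the design itself and in a whole scale of norms. All our results concern two-layer networks of arbitrary width with bounded weight norm and biases.

**1.** For Gaussian data, we prove that two networks that agree closely on the data also agree at every design of norm at most $d$ where both are flat. When all output weights share one sign, the surrogate's flatness implies the oracle's. The surrogate's gradient norms then give an error bar on their own (Theorem 1). With mixed signs this last conclusion is false (Proposition 4).

**2.** For input-concave oracles, Gaussian data and convex domains, we turn the error bar into an algorithm that runs in polynomial time for each fixed order $k$. Its regret against a design depends only on the oracle's gradient norms at that design (Theorem 2).

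**3.** We prove a matching lower bound on the ball, for non-adaptive experiments with slightly noisy labels and up to subexponentially many samples. In this range it determines the minimax regret under any nondecreasing sequence of gradient-norm bounds (Theorem 3).

**4.** For a smoothed activation, we extend the error bar to bounded subgaussian datasets with a Gaussian jitter as small as $1/d$, under a slightly stronger fitting requirement (Theorem 5).

Earlier work is reviewed in Section 2.2.

## 2 Problem Definition and Related Works

Section 2.1 sets up the problem, and Section 2.2 places our results in the literature.

### 2.1 Problem Definition

We wish to maximize an unknown oracle $g$ over a domain $\mathcal X\subseteq\mathbb B\triangleq\{x\in\mathbb R^d:\|x\|\le d\}$, where $d\ge2$. We have only a dataset $\mathcal D=\{(x_i,z_i)\}_{i=1}^n$ of possibly noisy evaluations. The regret of an output $\hat x\in\mathcal X$ is $\max_{\mathcal X}g-g(\hat x)$.

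A *network* with parameters $\omega=(c_0,c,\mu)$ is a function
$$g(x;\omega)=c_0+c^\top x-\int|u^\top x+b|\,d\mu(u,b),\tag{1}$$
where $\mu$ is a signed measure of output weights on neurons $(u,b)$. Finite width corresponds to finitely supported $\mu$. Since $\mathrm{ReLU}(s)=(s+|s|)/2$, these are the two-layer ReLU networks with a skip connection.

We call the network *input-concave* if $\mu\ge0$. Negatives of population hinge, quantile and absolute-deviation losses have this form. Inside integrals over neurons we write $s=u^\top x+b$.

Throughout, $\gamma=N(0,I_d)$, $G\sim\gamma$, and $Z$ is a standard normal variable with density $\varphi$. Unless indicated otherwise, the constants $C,C_0,C_1,\dots$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 Related Works

Surrogate sharpness [1] adapts the loss sharpness of Foret et al. [5]. Recent theory for offline optimization assumes accuracy along the optimizer's trajectory [6], or bounds the error through the mismatch between the data and good designs [7]. Gradient-based confidence bounds are known for neural bandits in the kernel regime [8], and for finite-dimensional differentiable models under coverage conditions [9]. Our bounds involve no linearization around an initialization and no dependence on the number of parameters.

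The closest negative results are those of Balkanski and Singer [3] and Dong and Ma [4]. The latter also prove uniform recovery for Gaussian random fields, whereas our oracles are worst-case. Extrapolation beyond density ratios is known for polynomials [10], additive models [11] and certain smooth high-dimensional functions [12]. The network learners of [13] may reject a shifted distribution, an option that does not help an optimizer.

Our tools have classical sources. Hermite moments are a standard way to learn networks [14]. Positive weights were used to prevent cancellation in [15], and such networks can now be learned efficiently on the data distribution [16]. Identifying a coefficient distribution through its moments is familiar in econometrics [17].

The sum in $\Gamma_k$ is a truncation of Carleman's series from the moment problem. Quantitative moment comparisons appear in [18, 19], and approximation under Carleman's condition in [20]. We need a *convex* approximant with controlled coefficients, which we construct from a variant of Jackson's kernel. Our lower bound combines moment matching for $|s|$ [21], a hidden direction [22], and the sinc products of Denjoy–Carleman theory.

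## 3 Surrogate Regularization with Pointwise Sharpness

This section defines the sharpness that we use (Section 3.1) and derives an optimizer from it (Section 3.2).

### 3.1 Surrogate Sharpness

Perturb the output weights from $\mu$ to $(1+\delta)\mu$, and call the result $\omega_\delta$. For $1/p+1/p'=1$, Hölder's inequality gives
$$\max_{\|\delta\|_{L^{p'}(|\mu|)}\le1}\big|g(x;\omega_\delta)-g(x;\omega)\big|=\Big(\int|s|^p\,d|\mu|\Big)^{1/p}.\tag{2}$$
This sharpness is exactly a gradient norm. If $\mu=N^{-1}\sum_{i\le N}a_i\delta_{(u_i,b_i)}$ with distinct neurons and $|a_i|=1$, it equals $N^{1-1/p}\|\nabla_a g(x;\omega)\|_p$. We define
$$\mathcal R_p(x;\omega)\triangleq\max\Big\{1,\Big(\int|s|^pd|\mu|\Big)^{1/p}\Big\},\qquad \Gamma_k(x;\omega)\triangleq\Big(\sum_{j=1}^k\frac1{\mathcal R_{2j}(x;\omega)}\Big)^{-1}.\tag{3}$$
If $\mu$ has total variation $\|\mu\|\le1$, then $\mathcal R_p$ is nondecreasing in $p$, and $1/k\le\Gamma_k\le\mathcal R_{2k}/k$.

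**Remark.** The sharpness in [1] averages predictions over inputs and perturbs all parameters in the Euclidean norm. Definition (3) uses one design, only the output weights, and several norms.

### 3.2 Algorithm

Let $F_\alpha=\mathbb E[F(G)\mathrm{He}_\alpha(G)]$ denote the Hermite moments of a function $F$, with probabilists' Hermite polynomials. Appendix A builds linear maps $\Lambda_0,\dots,\Lambda_k$ that use only moments of order $O(k)$ and satisfy
$$\Lambda_0g(x)\approx c_0+c^\top x,\qquad \Lambda_jg(x)\approx\int s^{2j}d\mu\quad(1\le j\le k).$$
When $\mu\ge0$, the last integrals are powers of the oracle's gradient norms.

A *profile* is a sequence $r_1\ge\dots\ge r_k>0$. We attach to it
$$T=\sum_{j=1}^kr_j,\qquad w_0=1,\qquad w_j=(r_1\cdots r_j)^2,\qquad W(s)=\sum_{j=0}^kw_js^{2j}.\tag{4}$$
Appendix B gives an even convex polynomial $q$ with $\big||s|-q(s)\big|\le C_2W(s)/T$. Write $\bar q=q+(C_2+1)W/T=\sum_{j=0}^k\bar q_js^{2j}$ and set
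$$\mathcal L_rF=\Lambda_0F-\bar q_0-\sum_{j=1}^k\bar q_j\Lambda_jF.\tag{5}$$
Thus $\mathcal L_rg$ is a polynomial surrogate minus a gradient-norm penalty. For input-concave $g$, we will show that it is concave and lies below $g$ everywhere.

Let $\mathcal S$ be the set of profiles whose entries are powers of two in $[1/(4d+4),1/2]$. It has at most $(2d)^k$ elements.

> **Algorithm 1.** Input: $\mathcal D$, the order $k$, and Euclidean projection onto $\mathcal X$. Set $U=(kd)^{C_3k}$ for a large integer constant $C_3$.
>
> 1. Estimate the required Hermite moments by $n^{-1}\sum_iz_i\mathrm{He}_\alpha(x_i)$.
> 2. For each $r\in\mathcal S$, insert these estimates into (5) to obtain a polynomial $\hat{\mathcal L}_r$.
> 3. Run $(4dUk)^2$ steps of projected gradient ascent on each $\hat{\mathcal L}_r$, from any point of $\mathcal X$, with step size $1/(4U^2k)$. Let $\bar x_r$ be the average iterate.
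> 4. Return the $\bar x_r$ with the largest value of $\hat{\mathcal L}_r(\bar x_r)$.

## 4 Theoretical Analysis

We now state the guarantees. Assumption 1 applies to every network below.

**Assumption 1.** $|c_0|\le1$, $\|c\|\le1$, $\|\mu\|\le1$, and $\mu$ is supported on $\{\|u\|=1,\ |b|\le1\}$.

**Assumption 2.** The inputs $x_i$ are independent draws from $\gamma$. Each $z_i$ equals $g(x_i)$ plus independent centered noise of variance at most $1$, possibly zero.

**Theorem 1 (error bar).** *Let $k\ge1$. Suppose the oracle $g=g(\cdot;\omega)$ and the surrogate $\hat g=g(\cdot;\hat\omega)$ satisfy $\|g-\hat g\|_{L^2(\gamma)}\le(kd)^{-Ck}$. Then the following hold at every $x\in\mathbb B$.*

*(a) For arbitrary signs of the output weights,*
$$|g(x)-\hat g(x)|\le C\Big(\sum_{j=1}^k\frac1{\max\{\mathcal R_{2j}(x;\omega),\mathcal R_{2j}(x;\hat\omega)\}}\Big)^{-1}.$$

*(b) If $\mu,\hat\mu$ are both nonnegative or both nonpositive, then $\mathcal R_{2j}(x;\omega)$ and $\mathcal R_{2j}(x;\hat\omega)$ are within a factor $2$ for all $j\le k$, and*
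$$|g(x)-\hat g(x)|\le C\,\Gamma_k(x;\hat\omega).$$

The theorem does not depend on how the surrogate was trained or how $x$ was found. By (a), if both networks satisfy $\mathcal R_{2j}\le B_j$ on $\mathcal X$, then maximizing the surrogate has regret at most $2C/\sum_{j\le k}B_j^{-1}$. By (b), in the one-signed case, any maximizer $\hat x$ of $\hat g-C\Gamma_k(\cdot;\hat\omega)$ over $\mathcal X$ satisfies
$$g(\hat x)\ge g(x)-4C\Gamma_k(x;\omega)\quad\text{for every }x\in\mathcal X.$$
Algorithm 1 attains a guarantee of this form without fitting a network.

**Theorem 2 (efficient optimization).** *Let $g(\cdot;\omega)$ be input-concave, let $\mathcal X\subseteq\mathbb B$ be nonempty, closed and convex, and let Assumption 2 hold with $n\ge(kd)^{Ck}$. Algorithm 1 uses at most $n(kd)^{Ck}$ real arithmetic operations and projections, and its output satisfies*
$$\mathbb E\,g(\hat x)\ge\sup_{x\in\mathcal X}\big\{g(x)-C\,\Gamma_k(x;\omega)\big\}.$$

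For the converse, let $\mathcal X$ be the ball of radius $\sqrt d$ about the origin, and fix $1\le B_1\le B_2\le\dots\le\infty$. Let $\mathcal G(B)$ consist of the input-concave networks that have a maximizer $x_*$ over $\mathcal X$ with $\mathcal R_{2j}(x_*;\omega)\le B_j$ for all $j$. Labels carry independent $N(0,\sigma^2)$ noise.

Let $\mathfrak R_n(B)$ be the minimax expected regret over $\mathcal G(B)$. The infimum ranges over all algorithms and all joint laws of $(x_1,\dots,x_n)$ with $\mathbb E\|x_i\|\le d$, fixed before any label is seen.

**Theorem 3 (minimax regret).** *For each $\kappa\in(0,1/2)$ there are $c_\kappa,d_\kappa>0$ with the following property. Let $d\ge d_\kappa$, $1/n\le\sigma\le1$, and $k=\lfloor\log n/\log d\rfloor$. If $C\le k\le d^\kappa/B_1$, then*
$$c_\kappa\Big(\sum_{j=1}^k\frac1{B_j}\Big)^{-1}\le\mathfrak R_n(B)\le C\Big(\sum_{j=1}^k\frac1{B_j}\Big)^{-1}.$$
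*Algorithm 1 with Gaussian inputs attains the upper bound without knowing $B$. The lower bound persists if we also require $\mathcal R_2\le B_1$ on all of $\mathcal X$.*

The sign condition in Theorem 1(b) cannot be removed.

**Proposition 4.** *For large $d$ there are a network $g$ with mixed signs and a design $x$ with $\|x\|=\sqrt d$ such that $\|g\|_{L^2(\gamma)}\le\exp(-\Omega(d^{1/5}))$ and $g(x)\le-\Omega(d^{1/5})$.*

Here the zero surrogate fits the data and is perfectly flat, yet its overestimate grows without bound.

Finally, smoothness of the activation can replace Gaussianity of the data.

**Theorem 5 (other datasets).** *Let $\tau\in[1/d,1]$ and $A\ge1$. Let $P$ be the law of $y+\tau G$, where $y\in\mathbb B$ is independent of $G$ and $\mathbb E\exp((u^\top y)^2/A^2)\le2$ for all unit $u$. In (1) and (3), replace $s$ by $s+\sqrt{1-\tau^2}Z$ and integrate over $Z$ as well. Then the conclusions of Theorem 1 hold whenever*
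$$\|g-\hat g\|_{L^2(P)}\le(kd)^{-C_Ak\log(2k)},$$
*where $C_A$ depends only on $A$.*

**Proof Sketch.** Fix a design $x$ and consider the distribution of the preactivation $s$ across neurons. Complete proofs are in the appendices.

**1.** Derivatives of the Gaussian-smoothed network recover its affine part and the first $k$ even moments of this distribution. The bias is small *relative to the moments*, so it is not amplified by the dimension (Appendix A).

**2.** These moments determine $\int|s|\,d\mu$ up to $O(\Gamma_k)$, through a convex polynomial (Appendices B–D).

**3.** Conversely, two distributions can share their low moments and differ by this amount in $\int|s|$. Planting them along a random direction gives two nearly indistinguishable oracles with different optimizers (Appendix E).

## 5 Examples

**What each gradient norm buys.** In the range of Theorem 3, with $k=\lfloor\log n/\log d\rfloor$, $B\ge1$ and $p$ even, we obtain the following rates.

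| Bound at an optimal design | Order of the minimax regret |
|---|---|
| $\mathcal R_2\le B$ only | $B$ |
| $\mathcal R_p\le B$ for one $p$ | $B/\min\{p,k\}$ |
| $\mathcal R_p\le B\sqrt p$ for all $p$ | $B/\sqrt k$ |
| $\mathcal R_p\le Bp$ for all $p$ | $B/\log k$ |
| $\mathcal R_p\le Bp^2$ for all $p$ | $B$ |

**Improving on the data.** Let $d\ge4$ and $g(x)=2x_1/\sqrt d-\mathbb E|u^\top x|$, with $u$ uniform on the unit sphere. Its maximum over the ball of radius $\sqrt d$ is at least $1$. A Gaussian sample has positive value with probability only $e^{-\Omega(d)}$. On this ball $\mathcal R_p\le\sqrt p$ for even $p$, so Algorithm 1 reaches regret $\epsilon$ with $(d/\epsilon)^{O(1/\epsilon^2)}$ samples. The same regret bound holds for every input-concave network without biases whose weight measure is at most four times the uniform one.

**Learning from the worse half.** Theorem 5 applies with $A=2$ when $y$ is uniform on any subset containing at least half of $\{\pm1\}^d$. For example, the subset may be the lower-scoring half.

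## 6 Conclusion

For bounded two-layer networks that agree closely on Gaussian data, flatness at a design implies agreement there. With one-signed output weights, the surrogate can verify this flatness itself. For input-concave oracles, the harmonic sum of the $\ell_2,\ell_4,\dots$ gradient norms gives an efficient optimizer and determines the minimax regret in the range of Theorem 3. Whether deeper networks admit a comparable error bar remains open.

# Proofs of Theoretical Results

We put $\eta=e^{-C_0k}$. The constant $C_2$ of Lemma 7 is fixed first. Then $C_0$ is taken sufficiently large, and the remaining constants are chosen afterwards.

## A Recovering Preactivation Moments

**Lemma 6.** *There are linear maps $\Lambda_0,\dots,\Lambda_k$ from $L^2(\gamma)$ to polynomials with the following properties.*

*(i) $\Lambda_jF$ depends only on the $F_\alpha$ with $|\alpha|\le C_1k$. On $\mathbb B$,*
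$$|\Lambda_jF|+\|\nabla\Lambda_jF\|\le(kd)^{C_1k}\max_{|\alpha|\le C_1k}|F_\alpha|.$$

*(ii) For every network and $1\le j\le k$,*
$$\Lambda_0g(x)=c_0+c^\top x-\int e_{0,b}(s)\,d\mu,\qquad\Lambda_jg(x)=\int\big(s^{2j}-e_{j,b}(s)\big)d\mu.$$
*Here the $e_{j,b}$ are univariate polynomials, $e_{0,b}$ is affine, and*
$$|e_{0,b}(s)|\le\eta(2+|s|),\quad|e_{j,b}(s)|\le\eta(2+|s|)^{2j},\quad|e_{j,b}''(s)|\le4k^2\eta(2+|s|)^{2j-2}.\tag{6}$$

**Proof.** Let $f_0(s)=\mathbb E|s+Z|$, so that $f_0''=2\varphi$, and let $f_j(s)=s^{2j}$ for $j\ge1$. Each $f_j/\varphi$ is even and entire, with nonnegative Taylor coefficients. For $j=0$ this follows from
$$f_0(s)/\varphi(s)=2+2\sum_{l\ge0}s^{2l+2}/(2l+1)!!.$$

For an integer $\ell\ge2k$, let $\pi_j$ be the Taylor polynomial of $f_j/\varphi$ of degree $2\ell$, and put $E_j=f_j-\pi_j\varphi$. By nonnegativity of the coefficients, the Taylor remainder at $z\in\mathbb C$ is at most $\lambda^{-2\ell}(f_j/\varphi)(\lambda|z|)$ for any $\lambda\ge1$. Also $|\varphi(z)|=\varphi(|z|)e^{(\operatorname{Im}z)^2}$. Hence, for $|\operatorname{Im}z|\le1$,
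$$|E_j(z)|\le e\,\lambda^{-2\ell}f_j(\lambda|z|)\,e^{(\lambda^2-1)|z|^2/2}.\tag{7}$$

Expanding $\pi_j$ in Hermite polynomials gives $\pi_j\varphi=\sum_{l\le\ell}a_{jl}\varphi^{(2l)}$, where
$$|a_{jl}|\le\|\pi_j(Z)\|_2\le\frac{f_j(1)}{\varphi(1)}(4\ell)^\ell.$$
With $\Delta$ the Laplacian, define
$$\tilde F(x)=\mathbb EF(x+G),\qquad\mathcal A_jF=-\tfrac12\sum_{l\le\ell}a_{jl}\Delta^{l+1}\tilde F.$$
For a network, $\tilde g=c_0+c^\top x-\int f_0(s)d\mu$. Since $\|u\|=1$, it follows that $\mathcal A_jg=\int(f_j-E_j)(s)\,d\mu$.

For $j\ge1$, let $\Lambda_jF$ be the degree-$2j$ Taylor polynomial of $\mathcal A_jF$ at $0$. Let $\Lambda_0F$ be the degree-one Taylor polynomial of $\tilde F+\mathcal A_0F$ at $0$. The identities in (ii) then hold, with $e_{j,b}$ the Taylor polynomial of $E_j$ at $b$ of degree $\max\{1,2j\}$.

Apply Cauchy's estimate on $|z-b|=1$ and (7) with $\lambda=2$. The coefficients of $e_{j,b}$ in powers of $s-b$ are at most $e^716^k4^{-\ell}$, which is at most $\eta$ for some $\ell=O(k)$. Now (6) follows from $|s-b|\le1+|s|$ and $\sum_{m\le M}t^m\le(1+t)^M$.

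Finally, $\partial^\alpha\tilde F(0)=F_\alpha$. So $\Lambda_jF(x)$ is a sum of $d^{O(\ell)}$ terms. Each is the product of a coefficient of size $\ell^{O(\ell)}$, a monomial of degree at most $2k$, and some $F_\alpha$ with $|\alpha|\le2\ell+2k+2$. This proves (i). ∎

## B A Convex Polynomial Approximation of $|s|$

**Lemma 7.** *For every profile, with the notation (4), there is a convex polynomial $q(s)=\sum_{j=1}^kq_js^{2j}$ such that*
$$\big||s|-q(s)\big|\le C_2W(s)/T\quad(s\in\mathbb R),\qquad|q_j|\le C_2e^{4k}w_j/T.$$

**Proof.** Since the $r_j$ are nonincreasing,
$$W_*(s)\triangleq\prod_{j=1}^k\max\{1,r_j|s|\}^2=\max_{0\le j\le k}w_js^{2j}\le W(s).$$
In particular $|s|\le W(s)/r_1$. If $T\le44r_1$, we may therefore take $q=0$. Assume from now on that $T>44r_1$, so $k\ge45$.

*An oscillating polynomial.* Let $I$ be the largest integer with $2^{I+2}\le k$. For $1\le i\le I$ set
$$\rho_i=r_{2^{i+2}},\qquad\xi_i=\frac{2^i\rho_i}{2e},\qquad\xi=\sum_i\xi_i,\qquad V(s)=\prod_i\max\{1,\rho_i|s|\}^{2^i}.$$
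Grouping indices into the blocks $[2^{i+2},2^{i+3})$ gives $T/2\le\sum_{j\ge8}r_j\le8e\xi$. Hence
$$\xi\ge T/(16e)\ge r_1.\tag{8}$$
Each of the disjoint blocks $(2^{i+1},2^{i+2}]$ contains $2^{i+1}$ indices with $r_j\ge\rho_i$. Hence
$$\max\{1,r_1|s|\}^2\,V(s)^4\le W_*(s).\tag{9}$$

Define
$$Q(z)=\prod_{i=1}^I\sum_{l<2^i}\frac{(\mathrm i\xi_iz)^l}{l!},\qquad J(z)=\frac{Q(z)-Q(-z)}{2\mathrm i\xi z}.$$
Then $J$ is a real even polynomial of degree at most $k/2-1$.

For real $s$, Taylor's theorem for $e^{\mathrm i\xi_is}$ and the bound $m!\ge(m/e)^m$ show that the $i$th factor of $Q$ has modulus at most $1+(\rho_i|s|/2)^{2^i}$. For complex $z$, its modulus is at most $e^{2^i}\max\{1,\rho_i|z|\}^{2^i}$. Therefore
$$|J(s)|\le\frac{2V(s)}{\xi|s|}\quad(s\in\mathbb R),\qquad|J(z)|\le\frac{e^kV(|z|)}{\xi|z|}\quad(z\in\mathbb C).\tag{10}$$
Moreover, $Q(z)=\sum_mQ_m(\mathrm iz)^m$ with $Q_1=\xi$ and $0\le Q_m\le\xi^m/m!$. So $|J(s)-1|\le\sinh1-1<1/5$ for $|s|\le1/\xi$.

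*The approximant.* Put $a=1/r_1\ge1/\xi$ and $\mathcal Z=\int_0^aJ^4\ge0.4/\xi$. Define $q$ by $q''=J^4/\mathcal Z$ and $q(0)=q'(0)=0$. It is even and convex, of degree at most $2k$. For $s\ge0$,
$$\mathcal Z\,(s-q(s))=\int_0^a\min\{s,t\}J(t)^4dt-\int_a^\infty(s-t)_+J(t)^4dt.$$
Since $V=1$ on $[0,a]$, splitting the first integral at $1/\xi$ bounds it by $10/\xi^2$. By (9) and (10), the second integral is at most
$$\frac{16\,s\,V(s)^4}{3\xi^4a^3}\le\frac{6W_*(s)}{\xi^2}.$$
Thus $|s-q(s)|\le25W_*(s)/\xi$, and (8) gives the first claim.

For $R\ge a$, (10) and the maximum principle give $|J|\le e^kV(R)/(\xi R)$ on $|z|\le R$. Integrating twice yields $|q|\le2e^{4k}W_*(R)/\xi$ on this disc. Take $R=1/r_j$, for which $W_*(R)=w_jR^{2j}$. Cauchy's estimate gives $|q_j|\le2e^{4k}w_j/\xi$. ∎

## C Proof of Theorem 1

Fix $x\in\mathbb B$ and let $F=g-\hat g$. Since $|F_\alpha|\le\sqrt{\alpha!}\,\|F\|_{L^2(\gamma)}$, the hypothesis and Lemma 6(i) give $|\Lambda_jF(x)|\le\eta$ for all $j$. Define
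$$M_j=\max\Big\{1,\int s^{2j}d|\mu|,\int s^{2j}d|\hat\mu|\Big\},\qquad r_j=\tfrac12\sqrt{M_{j-1}/M_j}.\tag{11}$$
Then $M_0=1$, and Cauchy–Schwarz gives $M_j^2\le M_{j-1}M_{j+1}$. So $r$ is a profile, with $w_j=4^{-j}/M_j$. Carleman's inequality $\sum_j(r_1\cdots r_j)^{1/j}\le e\sum_jr_j$ and the bound $T\le kr_1$ yield
$$\frac1{2e}\sum_{j=1}^kM_j^{-1/(2j)}\le T\le\frac k{2\sqrt{M_1}}.\tag{12}$$

By Minkowski's inequality, $\int(2+|s|)^{2j}d|\mu|\le9^jM_j$, and likewise for $\hat\mu$. Lemma 6(ii) therefore gives, for $1\le j\le k$,
$$\Big|\int s^{2j}d(\mu-\hat\mu)\Big|\le3\cdot9^k\eta M_j.\tag{13}$$
It also shows that the affine parts of $g$ and $\hat g$ differ at $x$ by at most $7\eta\sqrt{M_1}\le4k\eta/T$.

Split $|s|=q(s)+(|s|-q(s))$ with $q$ from Lemma 7. Using $w_jM_j=4^{-j}$, we obtain
$$|F(x)|\le\frac{4k\eta}T+\frac{3C_2(9e^4)^k\eta}T\sum_{j\ge1}4^{-j}+\frac{2C_2}T\sum_{j\ge0}4^{-j}=O(1/T).$$
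Together with (12), this proves (a).

If $\mu,\hat\mu$ share one sign, (13) implies
$$\big|\mathcal R_{2j}(x;\omega)^{2j}-\mathcal R_{2j}(x;\hat\omega)^{2j}\big|\le M_j/2.$$
The larger of these two powers equals $M_j$, so they are within a factor $2$, and so are their roots. Inserting this into (a) proves (b). ∎

## D Proof of Theorem 2

**Step 1: $\mathcal L_rg$ is a concave minorant.** Let $r\in\mathcal S$. By Lemma 6(ii) and $\mu\ge0$,
$$\mathcal L_rg(x)=c_0+c^\top x-\bar q_0(1-\|\mu\|)-\int(\bar q+\varepsilon_b)(s)\,d\mu,\qquad\varepsilon_b=e_{0,b}-\sum_{j\ge1}\bar q_je_{j,b}.$$
We have $|\bar q_j|=O(e^{4k}w_j/T)$ and $w_j\le w_1\le1$ for $j\ge1$. The latter gives
$$w_j(2+|s|)^{2j}\le9^kW(s),\qquad w_j(2+|s|)^{2j-2}\le9^kW''(s).$$
Also $2+|s|\le3W(s)/r_1\le3kW(s)/T$. For large $C_0$, (6) thus implies $|\varepsilon_b|\le W/T$ and $|\varepsilon_b''|\le W''/T$.

Consequently $\bar q+\varepsilon_b$ is convex, and
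$$0\le(\bar q+\varepsilon_b)(s)-|s|\le(2C_2+2)W(s)/T.$$
Since $\bar q_0=(C_2+1)/T$, it follows that $\mathcal L_rg$ is concave and
$$0\le g(x)-\mathcal L_rg(x)\le\frac{2C_2+2}T\Big(1+\sum_{j=1}^kw_j\mathcal R_{2j}(x;\omega)^{2j}\Big).\tag{14}$$

**Step 2: some profile is accurate at the comparator.** Fix $x\in\mathcal X$ and form (11) with $\hat\mu=\mu$. Since $|s|\le d+1$, its entries lie in $[1/(2d+2),1/2]$. Round each down to a power of two. The result lies in $\mathcal S$ and has $w_j\le4^{-j}/M_j$. By (12), it also has $1/T\le4e\Gamma_k(x;\omega)$. For this profile, the right side of (14) is $O(\Gamma_k(x;\omega))$.

**Step 3: sampling and search errors.** Let $\zeta$ be the largest error among the estimated Hermite moments. There are $d^{O(k)}$ such moments. We have $|g(x)|\le2+2\|x\|$, and hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^4(\gamma)}\le3^{|\alpha|/2}\sqrt{\alpha!}$. Summing variances yields $\mathbb E\zeta\le(kd)^{O(k)}/\sqrt n$.

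On $\mathcal S$ we have $1/T\le4d+4$. By Lemma 6(i), for large $C_3$, the following hold on $\mathbb B$:
$$\|\nabla\mathcal L_rg\|\le U,\qquad|\hat{\mathcal L}_r-\mathcal L_rg|\le U\zeta,\qquad\|\nabla\hat{\mathcal L}_r-\nabla\mathcal L_rg\|\le U\zeta.$$

Suppose $\zeta\le1$. The gradients $v_t$ used at the iterates $y_t$ then have norm at most $2U$. With $m=(4dUk)^2$ steps of size $h=1/(4U^2k)$, telescoping $\|y_t-x\|^2$ gives
$$\frac1m\sum_{t=1}^m\langle v_t,x-y_t\rangle\le\frac{(2d)^2}{2hm}+2hU^2=\frac1k.$$
By concavity, $\mathcal L_rg(\bar x_r)\ge\mathcal L_rg(x)-1/k-2dU\zeta$. The final selection loses at most $2U\zeta$, and every $\mathcal L_rg$ lies below $g$. Using the profile of Step 2, we get
$$g(\hat x)\ge g(x)-O(\Gamma_k(x;\omega))-1/k-4dU\zeta.$$
This also holds when $\zeta>1$, because $g$ is $2$-Lipschitz.

For $n\ge(kd)^{Ck}$ we have $4dU\,\mathbb E\zeta\le1/k\le\Gamma_k(x;\omega)$. Taking expectations proves the regret bound. All the polynomials above are explicit and have $(kd)^{O(k)}$ terms, which gives the operation count. ∎

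## E Proofs of Theorem 3 and Proposition 4

**Lemma 8.** *Let $K\ge12$, $0<\beta_1\le\dots\le\beta_K=L$, and $T=\sum_{j\le K}1/\beta_j$. There are probability measures $\nu_\pm$ on $[-L,L]$ with equal moments up to order $K$, such that $\int s^{2j}d\nu_\pm\le\beta_j^{2j}$ for $1\le j\le K$. Their absolute means $m_\pm=\int|s|\,d\nu_\pm$ satisfy $m_--m_+\ge1/(1000T)$.*

**Proof.** With $\operatorname{sinc}t=(\sin t)/t$, define
$$f(s)=T\cos(9Ts)\operatorname{sinc}^2(Ts)\operatorname{sinc}^K(4s/L)\prod_{j\le K}\operatorname{sinc}^2(s/\beta_j).$$
The sinc product is the characteristic function of a sum of uniform variables, which is bounded by $4T+4K/L\le8T$. So $\hat f(\xi)=\int f(s)e^{-\mathrm i\xi s}ds$ is nonnegative, is supported on $T\le|\xi|\le17T$, and has integral $2\pi T$.

Since $f$ decays like $|s|^{-3K-2}$, its moments of orders $0,\dots,K$ vanish. The identity $|s|=\pi^{-1}\int(1-\cos\xi s)\xi^{-2}d\xi$ gives
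$$\int|s|f(s)\,ds=-\frac1\pi\int\frac{\hat f(\xi)}{\xi^2}d\xi\le-\frac2{289T}.$$

We next move the tails into $[-L,L]$. Let $\psi_0,\dots,\psi_K$ be the Lagrange basis at the nodes $t_i=L\cos(i\pi/K)$. For $|s|>L$ the values $\psi_i(s)$ alternate in sign. Hence $\sum_i|\psi_i(s)|$ is the modulus of the degree-$K$ Chebyshev polynomial at $s/L$, which is at most $(2|s|/L)^K$. Define
$$\nu=f(s)\mathbf 1_{|s|\le L}\,ds+\sum_i\delta_{t_i}\int_{|s|>L}\psi_i(s)f(s)\,ds.$$
This signed measure still annihilates polynomials of degree at most $K$.

For $|s|>L$ we have $(2|s|/L)^K|\operatorname{sinc}(4s/L)|^K\le2^{-K}$. Using also $|t_i|\le L$ and $|s\operatorname{sinc}(s/\beta)|\le\beta$, we get, for $0\le j\le K$,
$$\int s^{2j}d|\nu|\le(\beta_1\cdots\beta_j)^2\int T\operatorname{sinc}^2(Ts)\,ds=\pi(\beta_1\cdots\beta_j)^2.$$
Moving the tails changes the integral of $|s|$ by at most
$$2L\,2^{-K}\int_{|s|>L}\frac{ds}{Ts^2}=\frac{2^{2-K}}T\le\frac1{289T}.$$
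Divide the positive and negative parts of $\nu$ by $\pi$. They have equal mass, at most $1/2$. Adding the same atom at $0$ to each produces $\nu_+$ and $\nu_-$. ∎

**Two oracles.** Assume $K<d$ and $L\le\sqrt d$, and fix a unit vector $v$. Let $w=sv/\sqrt d+\theta$, where $s\sim\nu_\pm$ and $\theta$ is independent and uniform on the unit sphere of $v^\perp$. Write $\rho=v^\top x/\sqrt d$, and let $x^\perp$ be the projection of $x$ onto $v^\perp$. Define
$$g_\pm(x)=\frac12\Big(\frac{m_++m_-}2\,\rho-\mathbb E_\pm|w^\top x|\Big),\qquad D=\frac{m_--m_+}4.$$
Since $1\le\|w\|\le\sqrt2$, these are input-concave networks satisfying Assumption 1. The measure $\mu$ is the law of $(w/\|w\|,0)$ weighted by $\|w\|/2$.

Jensen's inequality gives $\mathbb E_\pm|w^\top x|\ge m_\pm|\rho|$, so $g_\pm(x)\le\pm D|\rho|$, with equality at $0$ and at $\sqrt dv$. On the ball of radius $\sqrt d$ we conclude that
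$$\max g_+=g_+(\sqrt dv)=D,\qquad\max g_-=g_-(0)=0,\qquad g_++g_-\le0.\tag{15}$$

**Lemma 9.** *If $0<\vartheta\le1/2$ and $L|v^\top x|\le\vartheta\sqrt K\,\|x^\perp\|$, then $|g_+(x)-g_-(x)|\le(e\vartheta)^K\|x\|/\sqrt d$.*

**Proof.** We may assume $x^\perp\ne0$. Let $Y$ be $\sqrt d$ times a coordinate of $\theta$ in $v^\perp$. Its density is $a_d(1-t^2/d)^{(d-4)/2}$ on $|t|<\sqrt d$, with $a_d\le1/2$.

The function $H(t)=\mathbb E|t+Y|$ has $H(0)\le2$ and $H'(0)=0$, and $H''$ is twice this density. So $H$ extends analytically to $|z|<\sqrt d$, with $|H''(z)|\le e^{|z|^2/2}$. On $|z|\le\sqrt K$ this gives $|H|\le2+\frac K2e^{K/2}\le e^K$. By Cauchy's estimate, for $|t|\le\vartheta\sqrt K$ its degree-$K$ Taylor polynomial has error at most $(e\vartheta)^K$.

With $\varrho=\|x^\perp\|/\sqrt d$, we have
$$g_+(x)-g_-(x)=\frac\varrho2\int H(\rho s/\varrho)\,d(\nu_--\nu_+)(s).$$
The argument of $H$ is at most $\vartheta\sqrt K$ in modulus, and the Taylor polynomial integrates to zero. ∎

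**Proof of Theorem 3.** *Upper bound.* Let $C'\geq1$ be the constant of Theorem 2, and run Algorithm 1 with order $k'=\lfloor k/(2C')\rfloor\ge1$. Since $k\le d$, we have $(k'd)^{C'k'}\le n$. As $1/B_j$ is nonincreasing, $\sum_{j\le k}1/B_j\le4C'\sum_{j\le k'}1/B_j$. Theorem 2 with $x=x_*$ gives the bound.

*Lower bound.* Take $K=\lceil24/(1/2-\kappa)\rceil k$ and $\beta_j=\min\{B_j,KB_1\}$. Then $K$ and $L$ are $O_\kappa(d^\kappa)$, so the construction applies for large $d$. Moreover,
$$T\le\sum_{j\le K}\frac1{B_j}+\frac1{B_1}\le\frac{2K}k\sum_{j\le k}\frac1{B_j}.\tag{16}$$

Both oracles belong to $\mathcal G(B)$. For $g_-$, all the norms (3) equal $1$ at the origin. For $g_+$, the $2j$th preactivation moment at $\sqrt dv$ is $\frac12\mathbb E\|w\|^{1-2j}s^{2j}\le B_j^{2j}$. Here we use Lemma 8 for $j\le K$, and $|s|\le L\le B_j$ for $j>K$.

At any $x\in\mathcal X$, the second preactivation moment of either oracle is at most
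$$\tfrac12\big(\rho^2B_1^2+\|x^\perp\|^2/(d-1)\big)\le B_1^2.$$
So $\mathcal R_2\le B_1$ on all of $\mathcal X$.

Now draw $v$ uniformly from the sphere, independently of the inputs. We use the spherical cap bound $\Pr(|v^\top x|>\epsilon\|x\|)\le2e^{-d\epsilon^2/2}$ with
$$\epsilon^2=\frac{2\log(8n)}d\le\frac{6k\log d}d\le\frac12.$$
With probability at least $3/4$, all inputs then satisfy $|v^\top x_i|\le\sqrt{K\log d/d}\,\|x_i^\perp\|$. On this event Lemma 9 applies with $\vartheta=L\sqrt{\log d/d}$. For large $d$ we have $e\vartheta\le d^{-(1/2-\kappa)/2}$, so $(e\vartheta)^K\le d^{-12k}\le n^{-6}$.

Two normal laws of variance $\sigma^2$ are within total variation $1/\sigma$ times the gap between their means. The joint laws of $(v,\mathcal D)$ under the two signs are therefore within total variation
$$\tfrac14+\sigma^{-1}n^{-6}\sum_i\mathbb E\|x_i\|\le\tfrac14+n^{-4}d\le\tfrac12.$$
By (15), the two regrets of any output are nonnegative and sum to at least $D$. Their expectations thus sum to at least $D/2$. For some $v$ and some sign, the expected regret is at least $D/4\ge1/(16000T)$. Now apply (16). ∎

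**Proof of Proposition 4.** Take $K=\lceil d^{1/5}\rceil$, all $\beta_j=d^{2/5}$, and $g=(g_--g_+)/2$. This network satisfies Assumption 1, and $g(\sqrt dv)=-D\le-\Omega(d^{1/5})$.

With $\vartheta=1/(2e)$, the condition of Lemma 9 fails on a set of directions of probability $\exp(-\Omega(d^{2/5}))$. We always have $|g(x)|\le\|x\|$, and the norm of $G$ is independent of its direction. Hence
$$\|g\|_{L^2(\gamma)}^2\le4^{-K}+d\exp(-\Omega(d^{2/5})).\qquad∎$$

## F Proof of Theorem 5

We modify Lemma 6. Set $\tilde F(x)=\mathbb EF(x+\tau G)$. For the smoothed networks we again have $\tilde g=c_0+c^\top x-\int f_0(s)d\mu$.

For $j\ge1$, use $f_j(s)=\mathbb E(s+\sqrt{1-\tau^2}Z)^{2j}$. This is an even polynomial with nonnegative coefficients, so (7) still holds. It satisfies $s^{2j}\le f_j(s)\le(|s|+\sqrt{2k})^{2k}$.

Define $\Lambda_jF$ as before, but take the Taylor polynomials at $y$ and average over $y$. Gaussian integration by parts and Cauchy–Schwarz give
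$$\mathbb E_y|\partial^\alpha\tilde F(y)|\le\tau^{-|\alpha|}\sqrt{\alpha!}\,\|F\|_{L^2(P)}.$$
Since $\|x-y\|\le2d$ and $\tau\ge1/d$, it follows that $|\Lambda_jF(x)|\le(\ell d)^{O(\ell)}\|F\|_{L^2(P)}$ on $\mathbb B$.

The error for one neuron is now the average over $y$ of the Taylor polynomial of $E_j$ at $b'=u^\top y+b$, of degree $m=\max\{1,2j\}$, evaluated at $s$. Put $Y=1+|b'|$ and $\lambda^2=1+1/(2A^2)$. By Cauchy's estimate and (7), this error is at most
$$(1+|s|)^m\,e\,\lambda^{-2\ell}\;\mathbb E\Big[Y^mf_j(\lambda Y)\,e^{(\lambda^2-1)Y^2/2}\Big].$$
We have $(\lambda^2-1)Y^2/2\le(u^\top y)^2/(2A^2)+2$. Cauchy–Schwarz and the subgaussian assumption therefore bound the expectation by $(2Ak)^{O(k)}$. For some $\ell=O_A(k\log(2k))$, the error is at most $\eta(2+|s|)^m$.

This recovers the first two bounds of (6), and the hypothesis gives $|\Lambda_j(g-\hat g)(x)|\le\eta$. Appendix C uses nothing else from Lemma 6. Because $s^{2j}\le f_j(s)$, its argument applies with $s+\sqrt{1-\tau^2}Z$ in place of $s$. ∎

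## G Limitation

Our results cover two-layer networks with bounded weight norm and biases. The surrogate-only error bar needs one-signed output weights, and the efficient algorithm also needs input-concavity and Gaussian inputs. The lower bound assumes label noise of standard deviation at least $1/n$. Constants are not optimized, and we report no experiments. The theorems concern the pointwise sharpness (3), so they neither prove nor refute the empirical benefits of the averaged regularizer in [1].
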